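# The asymptotic feature dimension of multi-view graph embedding with unobserved view pairs is uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Multi-view Graph Embedding (PMvGE) approximates continuous positive-definite similarities across $D$ views, provided that its shared feature space has large enough dimension. We prove that this guarantee has no asymptotically sharp computable form when some view pairs are unobserved. Let all data be scalars in $[-1,1]$, and let the similarity on each observed pair of views be a fixed Gaussian kernel or zero. The dimension needed for error $\varepsilon\to0$ is then asymptotically between $1$ and $D$ times $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. We show that no algorithm approximates the multiplier within a factor $D^c$, for an absolute constant $c>0$. A mean-squared-error version holds for every continuous positive-definite kernel of infinite rank. If integer multiples of the Gaussian kernel are allowed, a constant-factor gap remains even when all pairs of distinct views are observed. The proofs reduce from the constant-answer form of $\mathrm{MIP}^*=\mathrm{RE}$.

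## 1 Introduction

Multi-view feature learning maps data of several types, called **views**, into one space $\mathbb R^K$, where inner products describe their associations. PMvGE (Okuno, Hada and Shimodaira, 2018) does this with one neural network per view. Its representation theorem says that any continuous positive-definite similarity is approximated uniformly once $K$ and the networks are large enough.

How large must $K$ be? For a single pair of views and squared error, the singular values of the similarity give the answer. With many views, different pairs can reuse the same directions of $\mathbb R^K$, and the possible saving depends on which pairs are observed. A quantitative representation theorem would have to estimate this saving. We show that no algorithm can do so in general, whatever its running time.

We obtain four results.

1. For Gaussian-or-zero similarities with missing view pairs, every computable upper bound on the leading constant of $K$ is too large by a factor $D^c$ on infinitely many examples (Theorem 4.1).
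2. In the same family, a $D^c$-fold saving can first appear only beyond any prescribed computable function of $D$ (Theorem 4.2).
3. For mean squared error, the Gaussian kernel can be replaced by any continuous positive-definite kernel of infinite rank (Theorem 4.3).
4. For integer multiples of the Gaussian kernel, a constant-factor gap remains when only the within-view links are missing (Theorem 4.4).

## 2 Related works

**Representation power.** Okuno and Shimodaira (2018) and Okuno, Kim and Shimodaira (2019) add bias terms to the inner product. The latter paper gives error rates under smoothness assumptions. Li et al. (2026) give spectral approximation bounds for contrastive learning. Stuart and Wolf (2026) and Jayaram et al. (2026) prove dimension lower bounds for particular similarities.

**Finite matrices.** Minimum-rank completion is NP-hard (Peeters, 1996). It is nevertheless decidable over the reals, by Tarski's theorem.

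**Nonlocal games.** Ji et al. (2020) proved $\mathrm{MIP}^*=\mathrm{RE}$, and Dong et al. (2024) reduced the answers to constant length. Culf and Mastel (2025) and Mančinska et al. (2025) deduce undecidable constant gaps in the winning probabilities of colouring and independent-set games.

We need a gap in a different quantity, the projective rank of Mančinska and Roberson (2016). It must be polynomial in the graph size and stable under approximate orthogonality. Proposition 4.5 provides this. We know of no earlier polynomial-factor uncomputability theorem for projective rank, and of no earlier uncomputability theorem for PMvGE.

**Borrowed techniques.** The conflict graph of a game goes back to Feige et al. (1996) and, for entangled players, to Mančinska, Roberson and Varvitsiotis (2016). Graph products along expander walks are due to Alon et al. (1995). Our use of a tensor square along the walk resembles Garg et al. (2018). Lemma A.3 uses the argument behind the Bhatia–Kittaneh (1990) inequality and the integration over spectral projections of Connes (1976).

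## 3 The model and its feature dimension

### 3.1 Targets

A **target** $\mathcal T=(D,\mathcal D,C)$ consists of a set $\mathcal D$ of observed unordered pairs of distinct views, and integers $C^{(d,e)}\ge0$ for $\{d,e\}\in\mathcal D$, not all zero. Data lie in $[-1,1]$. Link weights are Poisson with mean $\mu_*^{(d,e)}$, where
$$\log\mu_*^{(d,e)}(x,x')=C^{(d,e)}k(x,x'),\qquad k(x,x')=e^{-(x-x')^2/2}.$$

The representation theorem of PMvGE covers every target. Indeed, complete $C$ to a symmetric matrix with a large diagonal, so that $C^{(d,e)}=\langle v_d,v_e\rangle$ for some vectors $v_d$. Then take the maps $f_*^{(d)}(x)=(x,v_d)$ and the positive-definite kernel $g_*((x,v),(x',v'))=k(x,x')\langle v,v'\rangle$.

A graph $H$ on $m$ vertices defines a target $\mathcal T_H$ with $D=2m$ views $(i,1),(i,2)$.

- The pair $\{(i,1),(i,2)\}$ is observed, with coefficient $1$.
- For each edge $ij$, the four pairs joining a view of $i$ to a view of $j$ are observed, with coefficient $0$. We call them **null pairs**.
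- All other pairs are unobserved.

### 3.2 Models and errors

PMvGE uses
$$\log\mu^{(d,e)}(x,x')=\log\alpha^{(d,e)}+\langle f^{(d)}(x),f^{(e)}(x')\rangle ,$$
where $\alpha^{(d,e)}>0$ and each $f^{(d)}$ is an $\mathbb R^K$-valued ReLU or sigmoid network with one hidden layer of any width.

Write $\xi^{(d,e)}=\log\mu^{(d,e)}-\log\mu_*^{(d,e)}$. Let $K_{\mathcal T}(\varepsilon)$ be the least $K$ for which $\sup|\xi^{(d,e)}|\le\varepsilon$ can be achieved on all observed pairs simultaneously. The **dimension multipliers** are
$$\gamma_-(\mathcal T)=\liminf_{\varepsilon\to0}\frac{K_{\mathcal T}(\varepsilon)}{\rho(\varepsilon)},\qquad \gamma_+(\mathcal T)=\limsup_{\varepsilon\to0}\frac{K_{\mathcal T}(\varepsilon)}{\rho(\varepsilon)},\qquad \rho(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
Supplement A shows that $1\le\gamma_-(\mathcal T_H)\le\gamma_+(\mathcal T_H)\le D/2$. Edgeless and complete graphs attain the two ends.

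Our lower bounds for $\mathcal T_H$ allow more general models and a weaker loss. An **extended model** has arbitrary measurable maps $f^{(d)}$, and replaces $\log\alpha^{(d,e)}$ by measurable offsets $o^{(d,e)}(x)+o^{(e,d)}(x')$. Its truncated loss is
$$L=\sum_{\{d,e\}\in\mathcal D}\mathbb E\min\{\xi^{(d,e)}(x,x')^2,1\},$$
with $x,x'$ independent and uniform. The excess Poisson risk $\sum\mathbb E[\mu_*(e^\xi-1-\xi)]$ is at least $L/3$, since $\mu_*\ge1$.

## 4 Limits on quantifying the representation power of PMvGE

The first three theorems share one absolute constant $c>0$. Proofs are in the Supplement.

### 4.1 Missing view pairs

**Theorem 4.1.** Let $u$ be a computable function from graphs to rational numbers with $u(H)\ge\gamma_-(\mathcal T_H)$ for all $H$. Then infinitely many graphs satisfy
$$u(H)>D^c\,\gamma_+(\mathcal T_H).$$
This remains true if $K_{\mathcal T}(\varepsilon)$ is defined using extended models, or by requiring $L$ or the excess Poisson risk to be at most $\varepsilon^2$.

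Thus no algorithm can always return a number in $[\gamma_-,D^c\gamma_+]$. The next theorem shows that even exact optimization in all dimensions up to a computable limit can miss the eventual rate.

**Theorem 4.2.** Let $\Psi:\mathbb N\to\mathbb N$ be computable. There are infinitely many graphs $H$, each with an integer $B\ge1$ and a number $\Lambda\ge D^cB$, such that $\mathcal T_H$ has both of the following properties.

(a) Every extended model of dimension $K\le\Psi(D)$ has $L^{1/2}\ge e^{-8s}/s!$, where $s=\lceil K/\Lambda\rceil+3$.

(b) For infinitely many $r$, PMvGE of dimension $K=Br$ has uniform error at most $3/r!$.

### 4.2 Other kernels

Replace $k$ in $\mathcal T_H$ by a continuous positive-definite kernel on a cube. Let $\nu$ be a probability measure for which its integral operator has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The best rank-$r$ approximation of $k$ has squared error $\tau(r)=\sum_{l>r}\lambda_l^2$. Define
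$$\mathcal R_H(K)=\inf\frac1m\sum_{\{d,e\}\in\mathcal D}\|\xi^{(d,e)}\|^2_{L^2(\nu\otimes\nu)},\qquad \gamma_k(H)=\limsup_{r\to\infty}\frac{\min\{K:\mathcal R_H(K)\le\tau(r)\}}r,$$
where the infimum is over PMvGE models of dimension $K$.

**Theorem 4.3.** Fix any such $k$ and $\nu$. If $u$ is computable, rational-valued and satisfies $u(H)\ge\gamma_k(H)$ for all $H$, then $u(H)>D^c\gamma_k(H)$ for infinitely many $H$.

### 4.3 All pairs of distinct views observed

We return to the Gaussian kernel. Call a target **complete** if $\mathcal D$ contains every pair of distinct views.

**Theorem 4.4.** There is an absolute constant $c'>0$ such that no algorithm returns a rational number in $[\gamma_-(\mathcal T),(1+c')\gamma_+(\mathcal T)]$ for every complete target $\mathcal T$.

### 4.4 The underlying graphs

All projections below are real and orthogonal. Sums over $i\sim j$ run over ordered adjacent pairs.

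A graph is **$B$-representable** if, for some $r_0\ge1$, its vertices have rank-$r_0$ projections $P_i$ on $\mathbb R^{Br_0}$ with $P_iP_j=0$ whenever $i\sim j$.

A graph on $m$ vertices is **$\Lambda$-crowded in dimension $K$** if all projections $P_1,\dots,P_m$ on $\mathbb R^K$ satisfy
$$\sum_i\operatorname{tr}P_i\le\frac{mK}{\Lambda}+\sum_{i\sim j}\operatorname{tr}(P_iP_j).\tag{1}$$

**Proposition 4.5.** There are $c>0$ and an algorithm that maps a Turing machine and an integer $m_0$ to a finite list of triples $(H,B,\Lambda)$ with the following properties. Each $H$ has $m\ge m_0$ vertices, $B$ is a positive integer, and $\Lambda\ge4(2m)^cB$ is rational.

(i) If the machine halts, some listed $H$ is $B$-representable.

(ii) Otherwise, every listed $H$ is $\Lambda$-crowded in every dimension.

## 5 Conclusion

When view pairs may be missing, the dimension in the representation theorem of PMvGE has no computable leading constant that is sharp within a factor $D^c$. The obstruction already occurs for scalar data and one Gaussian kernel.

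These results are worst-case and asymptotic, and the constants $c,c'$ are small and not optimized. The proofs use the Euclidean inner product and do not cover indefinite bilinear forms. We leave open whether complete targets also have a polynomial gap.

## Supplement A. Approximation bounds

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $s_l(\cdot)$ for the $l$-th largest singular value.

**Lemma A.1.** Suppose that matrices $F_d\in\mathbb R^{K_0\times r_0}$ satisfy $F_d^\top F_e=C^{(d,e)}I$ on $\mathcal D$. For each positive multiple $r$ of $r_0$, PMvGE of dimension $rK_0/r_0$ attains uniform error at most $3\max C/r!$. Hence $\gamma_+\le K_0/r_0$.

*Proof.* Put $\varphi_l(x)=e^{-x^2/2}x^l/\sqrt{l!}$. Then $k(x,x')=\sum_{l\ge0}\varphi_l(x)\varphi_l(x')$, and the terms with $l\ge r$ contribute at most $2/r!$ in absolute value. Take $\alpha=1$ and
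$$f^{(d)}=(I_{r/r_0}\otimes F_d)(\varphi_0,\dots,\varphi_{r-1})^\top .$$
Approximate these maps uniformly by networks, using the universal approximation theorem. Stirling's formula gives the last assertion. ∎

If $H$ is $B$-representable, let the columns of $F_{(i,1)}=F_{(i,2)}$ be an orthonormal basis of the range of $P_i$. This gives $\gamma_+(\mathcal T_H)\le B$.

**Lemma A.2.** Let $J_l=[-1+\frac{2l-2}s,-1+\frac{2l-1}s]$ and $x_l,y_l\in J_l$ for $1\le l\le s$. The smallest singular value of $(k(x_l,y_{l'}))_{l,l'}$ is at least $\sigma_s:=e^{-7s}/s!$.

*Proof.* For $n$ points, the Harish-Chandra–Itzykson–Zuber formula states that
$$\det(e^{x_ly_{l'}})=\frac{\prod_{l<l'}(x_{l'}-x_l)(y_{l'}-y_l)}{0!\,1!\cdots(n-1)!}\int e^{\operatorname{tr}(\operatorname{diag}(x)U\operatorname{diag}(y)U^*)}\,dU,$$
where $dU$ is Haar probability measure on the unitary group. The integral lies in $[e^{-n},e^n]$. Apply the formula with $n=s$ and $n=s-1$. By Cramer's rule, the $(l',l)$ entry of the inverse has modulus at most
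$$\frac{e^{2s}(s-1)!}{\prod_{j\ne l}|x_l-x_j|\,\prod_{j\ne l'}|y_{l'}-y_j|}.$$
Since $|x_l-x_j|\ge|l-j|/s$, the first product is at least
$$\frac{(l-1)!(s-l)!}{s^{s-1}}\ge\frac{(s-1)!}{(2s)^{s-1}}\ge(2e)^{-s},$$
and likewise for the second. Passing from $e^{xy}$ to $k(x,y)$ multiplies the inverse entries by at most $e$. The inverse therefore has norm at most $e(4e^4)^ss!\le e^{7s}s!$. ∎

**Lemma A.3.** Let $H$ be $\Lambda$-crowded in dimension $K$. For each view $d$ of $\mathcal T_H$, let $F_d:\mathcal H_d\to\mathbb R^K$ be a bounded operator on a real Hilbert space. Let $A_i:\mathcal H_{(i,2)}\to\mathcal H_{(i,1)}$ be Hilbert–Schmidt with $s_l(A_i)\ge\beta_l$, where $\beta_1\ge\beta_2\ge\cdots\ge0$. Then
$$\sum_i\|A_i-F_{(i,1)}^*F_{(i,2)}\|_F^2+\sum_{\{d,e\}\text{ null}}\|F_d^*F_e\|_F^2\ \ge\ \frac{2m}3\sum_{l>\lceil K/\Lambda\rceil}\beta_l^2.\tag{2}$$

*Proof.* Take thin singular value decompositions $F_{(i,1)}^*F_{(i,2)}=O_{i1}\Sigma_iO_{i2}^*$ and put
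$$Z_i^\pm=\tfrac12\big(F_{(i,1)}O_{i1}\pm F_{(i,2)}O_{i2}\big),\qquad S_i=Z_i^+Z_i^{+\top}.$$
Let $z_{i1}\ge z_{i2}\ge\cdots$ be the eigenvalues of $S_i$, padded with zeros. Since $Z_i^{+\top}Z_i^+=\Sigma_i+Z_i^{-\top}Z_i^-$, we have $z_{il}\ge s_l(\Sigma_i)$. Mirsky's inequality $\|A-A'\|_F^2\ge\sum_l(s_l(A)-s_l(A'))^2$ now bounds the first sum in (2) below by $\sum_{i,l}(\beta_l-z_{il})_+^2$.

For an edge $ij$, the matrix $Z_i^{+\top}Z_j^+$ is the average of compressions of its four null-pair operators. Its squared Hilbert–Schmidt norm is $\operatorname{tr}(S_iS_j)$. By convexity, the second sum in (2) is at least $2\sum_{i\sim j}\operatorname{tr}(S_iS_j)$.

Let $P_i(t)$ be the spectral projection of $S_i$ for $(t,\infty)$. Expanding in eigenvectors and using $zz'\ge\min(z,z')^2$ gives
$$\operatorname{tr}(S_iS_j)\ge\int_0^\infty\operatorname{tr}(P_i(t)P_j(t))\,2t\,dt.$$
Put $n=\lceil K/\Lambda\rceil$, and let $\mathcal I$ index the $mn$ largest numbers $z_{il}$. By (1),
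$$\sum_{i\sim j}\operatorname{tr}(S_iS_j)\ge\int_0^\infty\big(\#\{(i,l):z_{il}>t\}-mn\big)_+\,2t\,dt=\sum_{(i,l)\notin\mathcal I}z_{il}^2.$$
Since $(\beta-z)_+^2+2z^2\ge\frac23\beta^2$, the left side of (2) is at least $\frac23\sum_{(i,l)\notin\mathcal I}\beta_l^2$. As $|\mathcal I|=mn$, this is at least $\frac{2m}3\sum_{l>n}\beta_l^2$. ∎

**Lemma A.4.** If $H$ is $\Lambda$-crowded in dimension $K$, every extended model of dimension $K$ for $\mathcal T_H$ has $L^{1/2}\ge e^{-8s}/s!$, where $s=\lceil K/\Lambda\rceil+3$.

*Proof.* Since $6s^2\le e^{2s}$, it suffices to rule out $L<\sigma_s^2/(6s^2)$. Suppose that this inequality holds.

For each view $d$, draw $x_l^{(d)}$ uniformly from $J_l$, all independently. Each $J_l$ has probability $1/(2s)$ under the uniform law on $[-1,1]$. Hence some outcome satisfies
$$\sum_{\{d,e\}\in\mathcal D}\sum_{l,l'}\min\{\xi^{(d,e)}(x_l^{(d)},x_{l'}^{(e)})^2,1\}\le4s^2L<\tfrac23\sigma_s^2.$$
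The right side is below $1$, so the truncation is inactive.

Let $\Xi\in\mathbb R^{s\times(s-1)}$ have orthonormal columns orthogonal to the all-ones vector. Multiply each residual matrix by $\Xi^\top$ on the left and $\Xi$ on the right. This removes the offsets and does not increase its norm. So the left side of (2) is below $\frac23\sigma_s^2$ for
$$F_d=\big(f^{(d)}(x^{(d)}_1),\dots,f^{(d)}(x^{(d)}_s)\big)\Xi,\qquad A_i=\Xi^\top\big(k(x_l^{(i,1)},x_{l'}^{(i,2)})\big)_{l,l'}\,\Xi.$$
Interlacing and Lemma A.2 give $s_{s-2}(A_i)\ge\sigma_s$. Since $s-2>\lceil K/\Lambda\rceil$, this contradicts (2). ∎

Uniform error $\varepsilon$ implies $L\le D^2\varepsilon^2$. By Stirling's formula, a graph that is $\Lambda$-crowded in every dimension therefore has $\gamma_-(\mathcal T_H)\ge\Lambda$.

Every graph is $1$-crowded and $m$-representable, and the edgeless graph is $1$-representable. The complete graph is $m$-crowded, as one sees by expanding $\operatorname{tr}(I-\sum_iP_i)^2\ge0$. This proves the bounds stated in Section 3.2.

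## Supplement B. Proof of Proposition 4.5

### B.1 Two cited results

A **game** has two players with disjoint finite question sets, whose union is $X$, and a finite answer set $A$. A question pair is drawn uniformly from a list of $h$ pairs, with repetitions allowed. Each question pair has a set of rejected answer pairs. The **quantum value** is the supremum of the acceptance probability over finite-dimensional shared states and local measurements (POVMs).

Let $\pi$ be the distribution of a uniformly chosen one of the $2h$ listed questions. We discard questions that never occur. The **conflict graph** has vertex set $X\times A$. It joins different answers to the same question. It also joins $(q,a)$ to $(q',a')$ when $(q,q')$ is listed and $(a,a')$ is rejected.

**Fact B.1** (Dong et al., 2024, building on Ji et al., 2020). There are an integer $a_0$, a rational $\delta\in(0,1)$, and an algorithm mapping each Turing machine to a game with $|A|=a_0$, such that:

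(i) If the machine halts, there are projections $E_{q,a}$ on some $\mathbb R^{r_0}$, $r_0\ge1$, with $\sum_aE_{q,a}=I$ and $E_vE_{v'}=0$ on the edges of the conflict graph.

(ii) Otherwise, the quantum value is at most $1-\delta$.

See Culf and Mastel (2025, Section 1 and Theorem 2.2) and Taller and Vidick (2025, Sections 2.4 and 3.1) for this form of the theorem. Part (i) restates the existence of a perfect finite-dimensional synchronous strategy. Rejected answers have $\operatorname{tr}(E_vE_{v'})=0$, hence $E_vE_{v'}=0$, and a complex space can be regarded as a real one.

**Fact B.2** (Margulis, Gabber–Galil; see Hoory et al., 2006, Section 8). For every $n$ there is an explicit $8$-regular undirected multigraph on $n^2$ vertices whose transition matrix has all nontrivial eigenvalues of modulus at most $5\sqrt2/8$.

### B.2 Nearly orthogonal projections

**Lemma B.3.** Consider a game with $b$ answers and quantum value at most $1-\delta$. Put $\kappa=\delta/(20b)$. Let $Q_v$ be projections on $\mathbb R^K$ with $\|Q_vQ_{v'}\|\le\kappa$ on the edges of its conflict graph. Then $M_q=\sum_aQ_{q,a}\otimes Q_{q,a}$ satisfies
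$$\|M_q\|\le2,\qquad\|\mathbb E_{q\sim\pi}M_q\|\le1-\delta/10.$$

*Proof.* The operator $\sum_aQ_{q,a}$ has the same norm as the block matrix $(Q_{q,a}Q_{q,a'})_{a,a'}$. This norm is at most $\chi:=1+b\kappa$. Both $\sum_aQ_{q,a}\otimes I$ and $I\otimes\sum_aQ_{q,a}$ dominate $M_q$, so $\|M_q\|\le\chi\le2$.

Let $\psi$ be a unit eigenvector of $\mathbb E M_q$ for its largest eigenvalue $\lambda$. Put $\eta_q=1-\langle\psi,M_q\psi\rangle/\chi\ge0$. The players share $\psi$ and measure with the operators $Q_{q,a}/\chi$, answering arbitrarily on the remaining outcome. For either player, that outcome has probability at most $\eta_q$.

Fix a listed pair $(q,q')$. For rejected $(a,a')$, write $Q=Q_{q,a}$, $Q'=Q_{q',a'}$ and
$$Q\otimes Q'=QQ'\otimes Q'+(Q\otimes I)\big((I-Q')\otimes Q'\big).$$
The total probability of these rejected outcomes is
$$\chi^{-2}\sum_{\text{rejected}}\|(Q\otimes Q')\psi\|^2\le2b^2\kappa^2+\frac2\chi\sum_{a'}\big\|\big((I-Q_{q',a'})\otimes Q_{q',a'}\big)\psi\big\|^2\le2b^2\kappa^2+2\eta_{q'}.$$
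The players thus lose with probability at most $3(\eta_q+\eta_{q'})+2b^2\kappa^2$. Averaging over the list gives $\delta\le6(1-\lambda/\chi)+\delta/10$. Hence
$$\lambda\le(1+\delta/20)(1-3\delta/20)\le1-\delta/10.\qquad∎$$

We will also use the vector $\iota=\sum_{i=1}^Ke_i\otimes e_i$, which satisfies
$$\|\iota\|^2=K,\qquad\langle\iota,(Y\otimes Y)\iota\rangle=\|Y\|_F^2\quad\text{for }Y\in\mathbb R^{K\times K}.\tag{3}$$

### B.3 The construction

Put $\theta=1-\delta/20$. Fix an integer $b$ such that $b'=b+a_0$ satisfies $\zeta:=b/(b'\theta)>1$. Let $\kappa=\delta/(20b)$. These are absolute constants.

**Step 1: equalizing ranks.** Take the game of Fact B.1. For each map $\ell:X\times\{1,\dots,b\}\to A$, form a game with $b$ answers, in which answer $a$ to question $q$ is read as $\ell(q,a)$. This does not increase the quantum value. Our list will contain one triple for each $\ell$.

Suppose that the machine halts. For each $q$,
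$$\sum_a\lfloor b'\operatorname{rank}(E_{q,a})/r_0\rfloor\ge b'-a_0=b.$$
So we can choose $\ell(q,\cdot)$ to take each value $a$ at most $\lfloor b'\operatorname{rank}(E_{q,a})/r_0\rfloor$ times. The range of $E_{q,a}\otimes I_{b'}$ contains that many mutually orthogonal subspaces of dimension $r_0$. Assign them to the new answers that are read as $a$. For this $\ell$, the new conflict graph is $b'$-representable.

**Step 2: a product along walks.** Fix $\ell$. Take a set $\Omega$ of size $(2h)^2$ and a map $q:\Omega\to X$ sending the uniform distribution to $\pi$. A fixed power of the graph in Fact B.2 gives a multigraph on $\Omega$, of absolute constant degree $\Delta$, whose transition matrix satisfies $\|W-W_0\|\le\delta/40$. Here $W_0$ is the projection onto constant vectors.

For an integer $n$ to be chosen, there are $N=|\Omega|\Delta^{n-1}$ walks $(\omega_1,\dots,\omega_n)$, counted with multiplicity. Define a graph $H_1$ on $m_1=Nb^n$ vertices. A vertex $w$ is a walk together with answers $a_1,\dots,a_n$. Write $w_j=(q(\omega_j),a_j)$, and join $w$ to $w'$ if $w_j\sim w'_j$ in the conflict graph for some $j$.

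If the conflict graph is $b'$-representable, tensor products show that $H_1$ is $B$-representable with $B=(b')^n$.

Now suppose that the machine does not halt. Put $\kappa_1=\kappa/(16n^4m_1^2)$. We claim that projections $P_w$ on $\mathbb R^K$ with $\|P_wP_{w'}\|\le\kappa_1$ on the edges of $H_1$ satisfy
$$\sum_w\operatorname{tr}P_w\le8N\theta^{n-1}K.\tag{4}$$

Let $S_{j,v}=\sum_{w:w_j=v}P_w$, and let $Q_{j,v}$ be its spectral projection for eigenvalues above $1/(4n^2)$. For $v\sim v'$,
$$\|Q_{j,v}Q_{j,v'}\|\le16n^4\|S_{j,v}S_{j,v'}\|\le16n^4m_1^2\kappa_1=\kappa.$$
Thus Lemma B.3 applies, for each $j$, to $M_{j,q}=\sum_aQ_{j,(q,a)}\otimes Q_{j,(q,a)}$.

Since $P_w\preceq S_{j,w_j}$, we have $\|(I-Q_{j,w_j})P_w\|\le1/(2n)$. By telescoping, $Y_w=Q_{n,w_n}\cdots Q_{1,w_1}$ satisfies $\|(Y_w-I)P_w\|\le1/2$. Hence $\operatorname{tr}P_w\le4\|Y_w\|_F^2$.

Let $\mathbf M_j=\bigoplus_{\omega\in\Omega}M_{j,q(\omega)}$, $\mathbf W=W\otimes I$ and $z=|\Omega|^{-1/2}\mathbf 1\otimes\iota$. Summing (3) over answers and averaging over walks gives
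$$\frac1N\sum_w\|Y_w\|_F^2=\langle z,\mathbf M_n\mathbf W\mathbf M_{n-1}\cdots\mathbf W\mathbf M_1z\rangle.\tag{5}$$
Lemma B.3 gives $\|\mathbf M_j\|\le2$ and
$$\|\mathbf M_j^{1/2}(W_0\otimes I)\|^2=\|\mathbb E_{q\sim\pi}M_{j,q}\|\le1-\delta/10.$$
Splitting $W=W_0^2+(W-W_0)$, we obtain
$$\|\mathbf M_{j+1}^{1/2}\mathbf W\mathbf M_j^{1/2}\|\le1-\frac\delta{10}+2\cdot\frac\delta{40}=\theta.$$
So (5) is at most $2\theta^{n-1}K$, which proves (4).

**Step 3: arbitrary projections.** Continue with the non-halting case, and let the $P_w$ be any projections on $\mathbb R^K$. On the range of $P_w$, diagonalize $P_w(\sum_{w'\sim w}P_{w'})P_w$. Let $\tilde P_w$ project onto the eigenvectors in that range with eigenvalue at most $\kappa_1^2$. Then $\|\tilde P_{w'}\tilde P_w\|\le\|P_{w'}\tilde P_w\|\le\kappa_1$ on edges, and
$$\operatorname{tr}P_w-\operatorname{tr}\tilde P_w\le\kappa_1^{-2}\sum_{w'\sim w}\operatorname{tr}(P_wP_{w'}).$$
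With $R=\lceil\kappa_1^{-2}\rceil$, inequality (4) yields
$$\sum_w\operatorname{tr}P_w\le8N\theta^{n-1}K+R\sum_{w\sim w'}\operatorname{tr}(P_wP_{w'}).\tag{6}$$

Form $H$ by replacing each vertex of $H_1$ with $R$ nonadjacent copies, joining all copies of adjacent vertices. It has $m=Rm_1$ vertices, and it is $B$-representable whenever $H_1$ is.

Given projections indexed by $H$, choose one copy of each $w$ uniformly and independently. Apply (6), take expectations, and multiply by $R$. The result is (1) with
$$\Lambda=\frac{m_1}{8N\theta^{n-1}}=\frac{b^n}{8\theta^{n-1}}.$$

**Step 4: sizes.** We have $\Lambda/B=\theta\zeta^n/8$. For $n\ge|\Omega|$, both $n$ and $|\Omega|$ are at most $2^n$. Hence $2m\le C_0^n$ for an absolute constant $C_0$.

Fix $c>0$ with $C_0^{2c}\le\zeta$. Choose $n\ge\max(|\Omega|,m_0)$ with $\zeta^{n/2}\ge32/\theta$. Then $m\ge R\ge n\ge m_0$ and
$$\Lambda/B\ge4\zeta^{n/2}\ge4(2m)^c.$$
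All the triples can be computed from the machine and $m_0$. ∎

## Supplement C. Proofs of Theorems 4.1–4.3

**Proof of Theorem 4.1.** Suppose that $u(H)\le D^c\gamma_+(\mathcal T_H)$ for all graphs with at least $m_0$ vertices. Given a machine, compute the list of Proposition 4.5.

If the machine halts, Lemma A.1 gives a triple with $u(H)\le D^cB\le\Lambda/4$. Otherwise, Lemma A.4 gives $u(H)\ge\Lambda$ for every triple. Testing whether some triple has $u(H)<\Lambda/2$ therefore decides the halting problem, a contradiction.

The bounds $\gamma_+\le B$ and $\gamma_-\ge\Lambda$ also hold for each variant in the theorem. Lemma A.4 already covers extended models and $L$, and the excess risk is at least $L/3$. Conversely, uniform error $\varepsilon\le1$ makes both losses $O(D^2\varepsilon^2)$. Constant factors in $\varepsilon$ do not change the multipliers. ∎

**Proof of Theorem 4.2.** For fixed $H,\Lambda,K$, being $\Lambda$-crowded in dimension $K$ is a first-order statement over the reals with rational coefficients. By Tarski's theorem it is decidable.

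Suppose that, for some $m_0$, no triple listed for any machine were both $B$-representable and $\Lambda$-crowded in all dimensions $K\le\Psi(D)$. Then a machine would halt exactly when one of its triples failed (1) in such a dimension. This would decide the halting problem.

So triples with both properties exist with arbitrarily many vertices. Lemma A.4 gives (a), and Lemma A.1 gives (b). ∎

**Proof of Theorem 4.3.** Suppose that $H$ is $B$-representable. Repeat the construction in Lemma A.1 with the eigenfunctions of $k$ scaled by $\sqrt{\lambda_l}$, and approximate them by networks in $L^2(\nu)$. This gives $\mathcal R_H(Br)\le\tau(r)$ for multiples $r$ of $r_0$. Hence $\gamma_k(H)\le B$.

Suppose instead that $H$ is $\Lambda$-crowded in every dimension. Compress all residual integral operators to the mean-zero subspace of $L^2(\nu)$, which removes the offsets. By interlacing, the compression of $k$ has $l$-th eigenvalue at least $\lambda_{l+1}$. Lemma A.3, with $F_d\varphi=\int f^{(d)}\varphi\,d\nu$, gives
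$$\mathcal R_H(K)\ge\tfrac23\,\tau(\lceil K/\Lambda\rceil+1).$$

The eigenvalues are summable, so $0<\tau(r)=O(1/r)$. Consequently $\tau(2r)<\frac23\tau(r)$ for infinitely many $r$. Otherwise $\tau(2^jr)\ge(2/3)^j\tau(r)$ would hold for some $r$ and all $j$.

For each such $r$, the inequality $\mathcal R_H(K)\le\tau(2r)$ forces $\lceil K/\Lambda\rceil\ge r$. Thus $\gamma_k(H)\ge\Lambda/2$. The test in the proof of Theorem 4.1 now applies unchanged. ∎

## Supplement D. Proof of Theorem 4.4

Take the game of Fact B.1, and put
$$\kappa=\frac{\delta}{20a_0},\qquad\beta=\lceil2/\kappa\rceil,\qquad R=\lceil30a_0/\delta\rceil.$$
For each vertex $v=(q,a)$ of its conflict graph, create $2hR\pi(q)$ views of **type** $v$. There are $D=2hRa_0$ views and at most $D/R$ types. Write $v(d)$ for the type of view $d$.

Set $C^{(d,e)}=1$ for equal types, $\beta$ for adjacent types, and $0$ otherwise. This defines a complete target. With ones on its diagonal, the matrix $C$ has rank at most $D/R$. Put
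$$U=D\Big(1-\frac1{a_0}+\frac1R\Big)\le D.$$

**If the machine halts, then $\gamma_+\le U$.** Consider
$$G_t=C\otimes I_{r_0}+t\bigoplus_d(I-E_{v(d)}).$$
For a vector $y=(y_d)$, let $y_v$ be the sum of its blocks of type $v$. Put $p=(E_vy_v)_v$ and $z=((I-E_v)y_v)_v$. Since $E_vE_{v'}=0$ on edges,
$$\langle y,G_ty\rangle\ge\|p\|^2-\beta D\big(2\|p\|\|z\|+\|z\|^2\big)+\frac tD\|z\|^2.$$
So $G_t$ is positive semidefinite for large $t$. Because $\sum_aE_{q,a}=I$,
$$\operatorname{rank}G_t\le r_0D/R+r_0(D-2hR)=r_0U.$$
A Gram factorization of $G_t$ supplies the matrices of Lemma A.1.

**If the machine does not halt, then $\gamma_-\ge U+D\delta/(30a_0)$.** Take a model of dimension $K$ and uniform error at most $\varepsilon$. Let $s$ be the largest integer with $Ds\varepsilon/\sigma_s\le1/2$, and put $r=s-1$. Then $r/\rho(\varepsilon)\to1$ as $\varepsilon\to0$.

Choose points $x_l\in J_l$, the same for all views. Their kernel matrix $G$ satisfies $G\succeq\sigma_sI$ by Lemma A.2. With $\Xi$ as in Lemma A.4, put
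$$F_d=\big(f^{(d)}(x_1),\dots,f^{(d)}(x_s)\big)\,\Xi\,(\Xi^\top G\Xi)^{-1/2}.$$
For $d\ne e$,
$$\|F_d^\top F_e-C^{(d,e)}I_r\|\le s\varepsilon/\sigma_s\le\frac1{2D}.\tag{7}$$

Let $F=(F_1,\dots,F_D)$. By (7), the matrix $\bigoplus_d(F_d^\top F_d-I)$ is within $1/2$ in operator norm of $F^\top F-C\otimes I_r$, whose rank is at most $K+rD/R$. It therefore has at most $K+rD/R$ eigenvalues above $1/2$. If $P_d$ is the spectral projection of $F_d^\top F_d$ for $[0,3/2]$, then
$$\sum_d\operatorname{tr}P_d\ge rD-K-rD/R.\tag{8}$$

For views of adjacent types, (7) gives $\beta\|P_dP_e\|\le3/2+1/2$, so $\|P_dP_e\|\le\kappa$. For each type $v$, let $Q_v$ be a projection of largest rank among the $P_d$ of that type. Lemma B.3 and (3), applied on $\mathbb R^r$, give
$$\sum_d\operatorname{tr}P_d\le2hR\;\mathbb E_{q\sim\pi}\sum_a\operatorname{tr}Q_{q,a}\le\frac{rD}{a_0}\Big(1-\frac\delta{10}\Big).$$
Combining this with (8),
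$$\frac Kr\ge U+D\Big(\frac\delta{10a_0}-\frac2R\Big)\ge U+\frac{D\delta}{30a_0}.$$

Finally, take $c'=\delta/(60a_0)$. A number in $[\gamma_-,(1+c')\gamma_+]$ is at most $(1+c')U$ in the halting case, and at least $(1+2c')U$ otherwise. Computing such a number would decide the halting problem. ∎
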